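# Delay of Convergence and Loss of Rank in Slightly Perturbed Conjugate-Gradient Recurrences

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Experiments suggest that a slightly perturbed conjugate-gradient recurrence follows the exact iterates for the same problem, falling behind by one step for each unit of numerical rank lost by its residual vectors. This rule is examined for positive definite matrices of norm one with distinct eigenvalues. The perturbation size $\epsilon$ is assumed to lie below a fixed power of the eigenvalues, their gaps, the components of the initial residual, and the reciprocal of the number of steps. It is shown that each recursively updated residual is close to an exact conjugate-gradient residual for the same matrix and a filtered initial vector, and that the perturbed iteration is never appreciably ahead of the exact one. The rank rule is proved, at steps where the rank is about to increase, when the repeated eigenvalues lie far above all those that either iteration has yet to find. This holds automatically at step $k$ if the relative gaps are large compared with $k\epsilon^{1/(8k)}$. In general the rule is false: there are perturbed recurrences that lose at most one unit of rank and are delayed by any prescribed number of steps.

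## 1. INTRODUCTION

In exact arithmetic, each step of the conjugate-gradient (CG) algorithm adds a dimension to the space over which the error is minimized. In the presence of rounding errors the residuals become nearly dependent, and convergence is delayed. Greenbaum [4] showed that the perturbed algorithm behaves like the exact algorithm for a larger matrix, with a tight cluster of eigenvalues in place of each original one. This model was tested in [5], and Chen [2] recently reduced the width of the clusters to the order of the perturbations. Bounds on the delay caused by outlying eigenvalues are given in [10].

These results do not locate the computed iterates relative to the exact iterates for the *given* problem. A simple rule for doing so goes back to Paige and Strakoš; see [9, Section 5.9] and [3]. If the first $k$ computed residuals have numerical rank $\ell$, then the $k$th computed iterate should resemble the $\ell$th exact one. Carson, Liesen, and Strakoš [1] observe that, with this change of index, the computed iterates appear to stay in a narrow "tunnel" about the exact ones. The rule would determine how many steps reorthogonalization saves, a question raised at the end of [4]. To our knowledge it has been neither proved nor refuted for matrices with separated eigenvalues.

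It is shown here, under the smallness assumption (2.3), that a perturbed residual is essentially an exact CG residual for the same matrix. Each Ritz value lying very near an eigenvalue acts on the initial vector as a Richardson step, and the remaining steps are exact CG steps. A Richardson step at a very large eigenvalue hardly changes the components belonging to small ones. This leads to the rank rule, with a bound on the width of the tunnel, when the repeated eigenvalues are much larger than those still to be found. If they are merely larger, the delay is still bounded, up to a factor $3/2$ in the error, by a continuous version of the rank deficiency plus two. A repeated interior eigenvalue, on the other hand, can cost arbitrarily many steps.

Some separation of the eigenvalues is unavoidable, since a perturbation can split a multiple eigenvalue and delay convergence with no loss of rank. No attempt has been made to optimize the exponents.

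The proofs use an enlarged problem constructed by Chen [2] from an idea of Paige [12]. Loss of rank and repeated Ritz vectors are studied by related means in [8, 13]. Factoring converged Ritz values out of the residual polynomial is a device of van der Sluis and van der Vorst [14]. The additional step taken here is to express the error through a random set of eigenvalues of the enlarged matrix, and to relate the rank to the number of clusters that this set meets.

Section 2 describes the recurrences, Section 3 gives the counterexample, and Section 4 states the theorems. Sections 5 and 6 develop the tools, and Sections 7–9 contain the proofs. Superscripts index vectors, and $\sigma_j(\cdot)$ denotes the $j$th largest singular value.

## 2. THE RECURRENCES AND SOME PROPERTIES OF THE EXACT ALGORITHM

Let $A$ be symmetric, with eigenvalues $0<\lambda_1<\cdots<\lambda_N=1$ and orthonormal eigenvectors $u^i$. A *perturbed Lanczos recurrence* of length $J\ge2$ consists of unit vectors $q^1,\dots,q^{J+1}$ and real coefficients, with $\beta_0=0$ and $\beta_1,\dots,\beta_J>0$, such that

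$$Aq^j=\beta_{j-1}q^{j-1}+\alpha_jq^j+\beta_jq^{j+1}+f^j,\qquad \|f^j\|\le\epsilon,\quad \beta_j|\langle q^j,q^{j+1}\rangle|\le\epsilon. \tag{2.1}$$

Floating-point Lanczos vectors satisfy such relations after normalization [2, 11]. So do the normalized residuals of a perturbed CG recurrence, under condition (4.9) of [4].

Put $Q_k=(q^1,\dots,q^k)$, let $T_k$ be the tridiagonal matrix of coefficients, and define

$$\psi_k(\lambda)=\frac{\det(\lambda-T_k)}{\beta_1\cdots\beta_k},\qquad P_k=\frac{\psi_k}{\psi_k(0)},\qquad r^k=\frac{q^{k+1}}{\psi_k(0)},\qquad e^k=A^{-1}r^k. \tag{2.2}$$

Thus $r^k$ is the recursively updated CG residual, with $r^0=q^1$. As in [4], we call $e^k$ the error. It represents the true error until the attainable accuracy is approached. The error after $k$ *exact* CG steps from $r^0$ is denoted by $\hat e^k$.

Choose signs so that $\langle u^i,q^1\rangle\ge0$. It is assumed throughout that

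$$0<\epsilon\le(\gamma/J)^{c_0},\qquad \gamma=\min_i\{\lambda_1,\ \lambda_{i+1}-\lambda_i,\ \langle u^i,q^1\rangle\}, \tag{2.3}$$

where $c_0$ is a sufficiently large absolute constant. Note that $N\le1/\gamma$. We write $O_*(x)$ for a quantity bounded in norm by $(J/\gamma)^{C}x$, with $C$ absolute. The constant $c_0$ is chosen so that, in the finitely many places where this is used, $O_*(\epsilon^b)$ is much smaller than $\epsilon^{b'}$ for $b'<b$.

The *numerical rank* $\ell_k$ is the number of singular values of $Q_k$ exceeding $1/10$. By interlacing, $\ell_{k+1}-\ell_k$ is 0 or 1. Step $k$ is *advancing* if $\ell_{k+1}=\ell_k+1$, that is, if it is the last step with rank $\ell_k$. The rank rule asserts that $e^k\approx\hat e^{\ell_k}$ at advancing steps.

For a measure $\rho$ with finitely many atoms in $(0,\infty)$, and a set $X$ of atoms, put

$$\rho[X]=\prod_{x\in X}\rho(\{x\})\prod_{x<x'\text{ in }X}(x'-x)^2,\qquad Z_k(\rho)=\sum_{|X|=k}\rho[X],$$

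$$E_k(\rho)=\min\Big\{\int P^2\,d\rho:\ \deg P\le k,\ P(0)=1\Big\}.$$

By the Cauchy–Binet formula, $Z_k(\rho)$ is the Gram determinant of $1,\lambda,\dots,\lambda^{k-1}$. Hence

$$Z_{k+1}(\rho)=E_k(\rho)\,Z_k(\lambda^2\rho). \tag{2.4}$$

Let $\hat\mu$ have mass $\langle u^i,q^1\rangle^2$ at $\lambda_i$, and let $\hat\nu=\hat\mu/\lambda$. Then $\|\hat e^k\|_A^2=E_k(\hat\nu)$.

A $k$-dimensional subspace $\mathcal S$ of $L^2(\rho)$ defines a *random set* of $k$ atoms. The probabilities are the squared $k$-by-$k$ minors of an orthonormal basis of $\mathcal S$, written in the basis of normalized indicators of the atoms. If $\mathcal S$ is $\lambda^{s/2}$ times the polynomials of degree less than $k$, then $X$ has probability $(\lambda^s\rho)[X]/Z_k(\lambda^s\rho)$. We use the following case of [6, Theorem 7].

THEOREM (Hough, Krishnapur, Peres, and Virág). *The number of points of the random set in a set $B$ of atoms is distributed as a sum of $k$ independent zero–one variables. Their means are the squared singular values of the map that restricts elements of $\mathcal S$ to $B$.*

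## 3. A RECURRENCE WITH LITTLE LOSS OF RANK AND A LONG DELAY

In this section, constants may depend on $J$ and $N$. Fix an eigenvalue $\theta$ of $A$, and form $\mu$ from $\hat\mu$ by moving half the mass at $\theta$ to $\theta'=\theta-\delta$, where $0<\delta\ll\gamma$. Let $\alpha_j,\beta_j,\bar q^j$ be the exact Lanczos coefficients and vectors for $\mu$. Each $\bar q^j$ has one component $\bar q^j(x)$ for each atom $x$. Delete the component at $\theta'$ and multiply the one at $\theta$ by $\sqrt2$. The resulting vectors $\tilde q^j$ satisfy the three-term recurrence for $A$ exactly, and $\tilde q^1=q^1$.

The sum $\sum_{j\le k}\bar q^j(x)^2$ is the probability that $x\in X$ when a $k$-set $X$ is drawn with weight $\mu[X]$. Exchanging $\theta$ and $\theta'$ changes each weight by a factor $1+O(\delta/\gamma)$. Therefore

$$\bar q^j(\theta)^2-\bar q^j(\theta')^2=O(\delta/\gamma),\qquad \|\tilde q^j\|=1+O(\delta/\gamma).$$

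The numbers $c_j=\beta_j\langle\tilde q^j,\tilde q^{j+1}\rangle$ vanish for $j=0$ and satisfy

$$c_j+c_{j-1}=(\theta-\alpha_j)\bar q^j(\theta)^2-(\theta'-\alpha_j)\bar q^j(\theta')^2=O(\delta/\gamma).$$

Normalizing the $\tilde q^j$ thus gives a recurrence (2.1) with perturbations $O(\delta/\gamma)$. Only one row of a matrix with orthonormal columns has been deleted, and no row has been reduced. For small $\delta/\gamma^2$ it follows that

$$\ell_k\ge k-1,\qquad \|e^k\|_A^2=\big(1+O(\delta/\gamma^2)\big)E_k(\mu/\lambda). \tag{3.1}$$

Now fix integers $a\ge2$ and $s>\max(22,\,2c_0+3)$, and let $t\to0$. Let $q^1$ have equal components, and let the eigenvalues be

$$t^{2a},\ 2t^{2a},\ \dots,\ st^{2a};\qquad \theta=t^a;\qquad 1-jt\quad(0\le j\le 2sa+a+2).$$

Take $\delta=t^{sa}$, $k_0=2sa+s+2$, and $J=k_0+a$. Then $\gamma=t^{2a}$, and (2.1) and (2.3) hold for small $t$ with $\epsilon=t^{(s-3)a}$. The initial error $\|e^0\|_A$ is of exact order $t^{-a}$.

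The polynomial

$$(1-\lambda)^{2sa+1}\,(1-\lambda/\theta)\prod_{i=1}^s(1-\lambda/\lambda_i)$$

has degree $k_0$. It is $O(t^{1-a})$ on the upper cluster and zero at the other eigenvalues. Hence

$$\|\hat e^{k_0}\|_A=O(t)\,\|e^0\|_A. \tag{3.2}$$

For the perturbed recurrence, let $X$ consist of the $s$ small eigenvalues, $\theta$, $\theta'$, and $2sa+a+1$ points of the upper cluster. Then $|X|=J+1$. The Lagrange polynomials for $X$ satisfy $L_x(0)=\prod_{x'\ne x}x'/(x'-x)$. In the three groups this is, respectively,

$$O(1),\qquad O(t^{sa}\,t^a/\delta)=O(t^a),\qquad O(t^{2sa}\,t^{2a}\,t^{-2sa-a})=O(t^a).$$

In every case $x^{1/2}L_x(0)=O(t^a)$. Applying the Cauchy–Schwarz inequality to $1=\sum_xP(x)L_x(0)$ shows that $E_J(\mu/\lambda)$ is at least a constant times $t^{-2a}$. By (3.1), there is a $c'>0$ independent of $t$ such that

$$\|e^k\|_A\ge c'\|e^0\|_A\qquad(k\le k_0+a). \tag{3.3}$$

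The cause of the delay is the second root at $\theta$, which multiplies the residual polynomial by about $t^{-a}$ on the upper cluster. It takes $a$ further steps to undo this, and these steps do increase the rank.

## 4. MAIN THEOREMS AND OUTLINE OF PROOF

In Theorems 1–4′, assumptions (2.1) and (2.3) are in force and $1\le k\le J$. The first two theorems need nothing more.

THEOREM 1. *Let $m_i$ be the number of eigenvalues of $T_k$ within $\sqrt\epsilon$ of $\lambda_i$, and let $m=\sum m_i$. There are numbers $\xi_i$, with $\xi_i=1$ if $m_i=0$ and $|\xi_i|\le(2\sqrt\epsilon/\lambda_i)^{m_i}$ otherwise, with the following property. If the exact CG algorithm for $A$ is started from the residual*

$$y=\sum_i\xi_i\prod_{l\ne i}(1-\lambda_i/\lambda_l)^{m_l}\,\langle u^i,r^0\rangle\,u^i,$$

*then its residual $r$ after $k-m$ steps satisfies $\|A^{-1}r-e^k\|_A\le\epsilon^{1/3}\|e^k\|_A$.*

THEOREM 2. *The perturbed and exact errors satisfy $\|e^k\|_A\ge(1-\epsilon^{1/3})\|\hat e^k\|_A$.*

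To state the remaining results, we attribute the loss of rank to individual eigenvalues. Define

$$v^j=(I-q^1q^{1T})\cdots(I-q^{j-1}q^{j-1\,T})\,q^j,\qquad V_k=(v^1,\dots,v^k).$$

This matrix occurs in Paige's analysis [12, 13]. If $S_k$ is the strict upper triangle of $Q_k^TQ_k$, then $Q_k=V_k(I+S_k)$. Moreover $\|(I+S_k)^{-1}\|\le2$, because $2x^T(I+S_k)x=\|x\|^2+\|Q_kx\|^2$. Put

$$h_{ki}=1-\|V_k^Tu^i\|^2,\qquad d_{ki}=\|Q_k^Tu^i\|^2-\|V_k^Tu^i\|^2,\qquad d_k=\sum_id_{ki}=k-\|V_k\|_F^2.$$

Here $h_{ki}$ is the squared length of what remains of $u^i$ after successive orthogonalization against $q^1,\dots,q^k$, and $d_{ki}$ measures the surplus copies of $u^i$. The matrix $V_k$ has the same rank as $Q_k$, and its singular values lie in $[0,1]$. Thus $d_k$ is a continuous version of the rank deficiency.

Let $\tau=\epsilon^{1/5}$. A number $\Lambda\in(0,1]$ is a *dividing point* for $(k,\ell)$ if

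$$h_{ki}\le\tau\quad(\lambda_i>\Lambda),\qquad d_{k+1,i}\le\tau\quad(\lambda_i\le\Lambda), \tag{4.1}$$

$$\operatorname{dist}^2\big(u^i,\ \operatorname{span}\{r^0,\dots,A^{\ell-1}r^0\}\big)\le\tau\quad(\lambda_i>\Lambda). \tag{4.2}$$

In words, both iterations have found every eigenvector above $\Lambda$, and none of the others has been repeated.

THEOREM 3. *If $0\le\ell\le k-d_{k+1}-1$ and there is a dividing point for $(k,\ell)$, then $\|e^k\|_A\le\frac32\|\hat e^\ell\|_A$.*

THEOREM 4. *Let step $k$ be advancing, let $\ell=\ell_k$, and let $\Lambda$ be a dividing point for $(k,\ell)$. Put*

$$\eta=\epsilon^{1/12}+\sum_{\lambda_i>\Lambda}\frac{\Lambda}{\lambda_i}\,d_{k+1,i}.$$

*There is an absolute constant $c$ such that, if $c\eta\le1$, then*

$$\|e^k-\hat e^\ell\|_A^2\le c\,\eta\,\|\hat e^\ell\|_A^2. \tag{4.3}$$

The vector $e^k-\hat e^\ell$ is the difference of the two iterates, so (4.3) is the tunnel estimate. Its hypotheses can be replaced by a condition on the smallest relative gap,

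$$\chi=\min_i\,(1-\lambda_i/\lambda_{i+1}).$$

THEOREM 4′. *Let step $k\ge2$ be advancing, let $\ell=\ell_k$, and put $\eta=k\epsilon^{1/(8k)}/\chi$. There is an absolute constant $c$ such that (4.3) holds whenever $c\eta\le1$.*

This theorem does cover recurrences that lose rank. Apply the construction of Section 3 to the eigenvalues $t,2t,\dots,(s+5)t,1$, with $\theta=1$, $\delta=t^s$, and $J=s+5$. For $k\ge s+3$, the dominant sets $X$ contain both $\theta$ and $\theta'$. Hence $\ell_k=k-1$ for small $t$, while $\eta\to0$.

Section 3 has already proved the following. It shows that the constant $1/8$ in Theorem 4′ cannot be made arbitrarily large.

THEOREM 5. *For each integer $a\ge2$ there are an integer $k_0$ and a family of recurrences, indexed by $t\to0$, with fixed $N$ and $J=k_0+a$. They satisfy (2.1), (2.3), and $\chi\ge\epsilon^{3/J}$. They have $\ell_k\ge k-1$ for all $k$, and (3.2) and (3.3) hold. In particular, one of the steps $k=J-1,J$ is advancing, and at that step $\|e^k\|_A/\|\hat e^{\ell_k}\|_A\to\infty$.*

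The idea of the proofs is to apply (2.4) to the enlarged problem. Up to a small *relative* error, the interaction between points in different clusters is that between the centers of the clusters. Thus, once the points above $\Lambda$ are fixed, the remaining sum is one belonging to an exact CG iteration. The singular values of $Q_k$ and $Q_{k+1}$ determine how many points remain. This gives an upper bound on $\|e^k\|_A$. Deleting the surplus roots of $P_k$ gives a matching lower bound, and the optimality of $\hat e^\ell$ converts agreement of norms into agreement of vectors.

## 5. THE ENLARGED PROBLEM OF PAIGE AND CHEN

The first assertion of the next lemma is Chen's theorem [2], and (5.1) is a form of the relation in [4, Section 8]. A proof is included because we need both statements, together with the identification of $V_k$, for a single model.

Let $\mathcal H$ be the space of polynomials in $z$ of degree at most $J$ with coefficients in $\mathbb R^N$. Its inner product is the mean over $|z|=1$, and $A$ acts on each coefficient.

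LEMMA 1. *There is a symmetric operator $\bar A$ on $\mathcal H$, with $\delta\equiv\|\bar A-A\|=O_*(\epsilon)$, for which $J$ exact Lanczos steps from the constant $q^1$ produce the coefficients in (2.1). The Lanczos vector $\bar q^j$ has degree less than $j$, with $\bar q^j(0)=v^j$ and $\bar q^j(1)=q^j$, and*

$$|u^{iT}\bar q^j(z)|^2=\langle u^i,q^j\rangle^2+O_*(\epsilon)\qquad(|z|=1). \tag{5.1}$$

*Proof.* Put

$$R_j=I-(1-z)q^jq^{jT},\qquad U_j=R_1\cdots R_j,\qquad \bar q^j=U_{j-1}q^j=z^{-1}U_jq^j.$$

The values at 0 and 1 are as stated. From now on let $|z|=1$, so that $R_j$ is unitary. For $i<j$, the product $\bar q^{i*}\bar q^j=z\,q^{iT}R_{i+1}\cdots R_{j-1}q^j$ has mean zero. Hence the $\bar q^j$ are orthonormal.

Define $L_0=A$ and

$$L_j=A-\beta_j\big[(1-z)q^{j+1}q^{jT}+(1-\bar z)q^jq^{j+1\,T}\big].$$

Write $q=q^j$, $a=\beta_{j-1}q^{j-1}$, and $b=\beta_jq^{j+1}$. By (2.1), the components of $a$ and $b$ along $q$ are at most $\epsilon$, and

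$$L_{j-1}q=\bar za+\alpha_jq+b+O(\epsilon),\qquad L_jq=a+\alpha_jq+zb+O(\epsilon).$$

Both Hermitian matrices have the same compression to $q^\perp$ as $A$. Therefore $R_j^*L_{j-1}R_j=L_j+O(\epsilon)$, and so $U_j^*AU_j=L_j+O(j\epsilon)$. Applying this to $q$ gives

$$A\bar q^j=\beta_{j-1}\bar q^{j-1}+\alpha_j\bar q^j+\beta_j\bar q^{j+1}+g^j,\qquad\|g^j\|=O(j\epsilon).$$

Let $\bar Q=(\bar q^1,\dots,\bar q^J)$ and $G=(g^1,\dots,g^J)$. Then $\bar Q^TG$ is symmetric, and the operator

$$\bar A=A-G\bar Q^T-\bar QG^T+\bar Q(\bar Q^TG)\bar Q^T$$

satisfies the recurrence without the terms $g^j$.

Finally, let $|\omega-\lambda_i|=\gamma/2$. By Cramer's rule and the equality of the compressions,

$$\bar q^{j*}(A-\omega)^{-1}\bar q^j=q^T(L_{j-1}-\omega)^{-1}q+O_*(\epsilon)=q^T(A-\omega)^{-1}q\,\frac{\det(A-\omega)}{\det(L_{j-1}-\omega)}+O_*(\epsilon).$$

The eigenvalues of $L_{j-1}$ are within $O(j\epsilon)$ of those of $A$, so the ratio is $1+O_*(\epsilon)$. Integration around the circle gives (5.1). ■

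Let $\mu$ be the spectral measure of $(\bar A,\bar q^1)$, and let $\nu=\mu/\lambda$. The measure $\mu$ is a sum of measures $\mu_i$ on the intervals $I_i=[\lambda_i-\delta,\lambda_i+\delta]$, with masses $(1+O_*(\epsilon))\langle u^i,q^1\rangle^2$. Identify the cyclic subspace of $\bar q^1$ with $L^2(\mu)$. Then $\bar q^{k+1}$ is $\psi_k$, and $\mathcal K_k=\operatorname{span}\{\bar q^1,\dots,\bar q^k\}$ consists of the polynomials of degree less than $k$. The roots of $\psi_k$ are at least $\lambda_1-\delta$, so (2.2) is well defined.

Let $\Pi_i$ be the spectral projector of $\bar A$ for $I_i$, let $\bar u^i$ be the normalized indicator of $I_i$, and put $D_i=\Pi_i-\bar u^i\bar u^{iT}$. Since the eigenvalues are separated by $\gamma$, the projector $\Pi_i$ is within $O_*(\epsilon)$ of multiplication by $u^iu^{iT}$. Hence $\bar u^i$ is within $O_*(\epsilon)$ of the constant $u^i$. Lemma 1 now gives

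$$h_{ki}=\operatorname{dist}^2(\bar u^i,\mathcal K_k)+O_*(\epsilon),\qquad d_{ki}=\sum_{j\le k}\|D_i\bar q^j\|^2+O_*(\epsilon), \tag{5.2}$$

$$\|e^k\|_A^2=(1+O_*(\epsilon))E_k(\nu). \tag{5.3}$$

Also, $q^j-v^j$ is the sum of the nonconstant coefficients of $\bar q^j$. By (5.1) and the Cauchy–Schwarz inequality,

$$\|(Q_k-V_k)^Tu^i\|^2\le k\,d_{ki}+O_*(\epsilon). \tag{5.4}$$

## 6. OCCUPATION NUMBERS

For a set of atoms of $\mu$, let $n_i$ be the number lying in $I_i$, and call $n=(n_1,\dots,n_N)$ its *configuration*. Consider the random set of a subspace $\mathcal S$ with orthogonal projector $P_{\mathcal S}$. The theorem of Section 2 implies

$$\Pr(n_i=0)\le\operatorname{dist}^2(\bar u^i,\mathcal S),\qquad \Pr(n_i\ge2)\le\mathbb E(n_i-1)_+\le\operatorname{tr}(D_iP_{\mathcal S}). \tag{6.1}$$

Indeed, the largest of the means in that theorem is at least $\|P_{\mathcal S}\bar u^i\|^2$, and

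$$\mathbb E(n_i-1)_+=\operatorname{tr}(\Pi_iP_{\mathcal S})-1+\Pr(n_i=0). \tag{6.2}$$

Write $\Pr_k$ and $\mathbb E_k$ when $\mathcal S=\mathcal K_k$. Let $\pi_{im}$ be a monic polynomial of degree $m$ with least norm $\kappa_{im}$ in $L^2(\mu_i)$, chosen with all its roots in $I_i$. Then $\gamma/2\le\kappa_{i0}\le1$ and $\kappa_{i,m+1}\le\delta\kappa_{im}$. Put

$$W(n)=\prod_{i<l}(\lambda_l-\lambda_i)^{2n_in_l}\prod_i\prod_{m<n_i}\kappa_{im}^2.$$

LEMMA 2. *For $k\le J+1$, the probability $\Pr_k(n)$ is proportional to $W(n)$, up to a factor $1+O_*(\epsilon)$. Moreover,*

$$h_{ki}=\Pr\nolimits_k(n_i=0)+O_*(\epsilon),\qquad d_{ki}=\mathbb E_k(n_i-1)_++O_*(\epsilon).$$

*Proof.* The exterior product $\Omega=1\wedge\lambda\wedge\cdots\wedge\lambda^{k-1}$ has coordinate $\mu[X]^{1/2}$ at the ordered set $X$. In each coordinate, replace every difference between points of distinct intervals by the difference of the centers. This multiplies the coordinate by $1+O_*(\epsilon)$.

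The result is an orthogonal sum $\sum_n\Omega_n$. Here $\Omega_n$ is a multiple of the exterior product, over all $i$, of the functions $1,\dots,\lambda^{n_i-1}$ restricted to $I_i$, and $\|\Omega_n\|^2=W(n)$. This proves the first statement.

Exterior multiplication by $\bar u^i$ annihilates the terms with $n_i\ge1$ and is isometric on the sum of the others. Since $\operatorname{dist}(\bar u^i,\mathcal K_k)=\|\bar u^i\wedge\Omega\|/\|\Omega\|$, the remaining statements follow from (5.2) and (6.2). ■

Thus $k-d_k$ is, up to $O_*(\epsilon)$, the expected number of occupied intervals.

## 7. PROOF THAT THE PERTURBED RESIDUAL RESEMBLES AN EXACT RESIDUAL FOR THE SAME MATRIX

Let $P_k^\flat$ be obtained from $P_k$ by moving each root within $\sqrt\epsilon$ of an eigenvalue onto that eigenvalue. Here and below, roots are moved or deleted so as to keep the value 1 at the origin.

LEMMA 3. *If $m_i\ge1$, then $P_k^\flat(\lambda_i)=0$. If $m_i=0$, then*

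$$\langle u^i,r^k\rangle=(1+O_*(\sqrt\epsilon))\,P_k^\flat(\lambda_i)\,\langle u^i,r^0\rangle.$$

*Proof.* The first statement is immediate. Let $m_i=0$. By (2.1), the vector $(\lambda_i-T_k)Q_k^Tu^i$ is within $\sqrt k\,\epsilon$ of $(0,\dots,0,\beta_k\langle u^i,q^{k+1}\rangle)^T$. The first row of $(\lambda_i-T_k)^{-1}$ has norm at most $\epsilon^{-1/2}$ and last entry $1/(\beta_k\psi_k(\lambda_i))$. Hence

$$\langle u^i,q^{k+1}\rangle=\psi_k(\lambda_i)\big(\langle u^i,q^1\rangle+O(\sqrt{k\epsilon})\big).$$

Moving the roots changes $P_k(\lambda_i)$ by a factor $1+O_*(\sqrt\epsilon)$. ■

*Proof of Theorem 2.* By optimality and Lemma 3,

$$\|\hat e^k\|_A\le\|P_k^\flat(A)e^0\|_A\le(1+O_*(\sqrt\epsilon))\|e^k\|_A.\qquad■$$

*Proof of Theorem 1.* Write $P_k=CR$ with $C(0)=R(0)=1$, where $C$ contains the $m$ roots within $\sqrt\epsilon$ of the spectrum. Let $\theta_1,\dots,\theta_{k-m}$ be the roots of $R$, and put $\rho=C^2\nu$. The polynomial $R$ is orthogonal in $L^2(\lambda\rho)$ to all polynomials of lower degree. Consequently

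$$R\quad\text{and}\quad\lambda R/(\lambda-\theta_j),\qquad j=1,\dots,k-m, \tag{7.1}$$

are mutually orthogonal in $L^2(\rho)$. None has a root within $\sqrt\epsilon$ of the spectrum. Each is therefore constant on every $I_i$, up to a factor $1+O_*(\sqrt\epsilon)$.

For $m_i\ge1$, choose $|\xi_i|$ so that $\langle u^i,y\rangle^2/\lambda_i=\rho(I_i)$. Choose its sign so that $R(\lambda_i)\langle u^i,y\rangle\langle u^i,r^k\rangle\ge0$. Each of the $m_i$ nearby factors of $C$ is at most $(\sqrt\epsilon+\delta)/(\lambda_i-\sqrt\epsilon)$ in magnitude on $I_i$, which gives the stated bound on $\xi_i$. For $m_i=0$, the same equality of masses holds up to a factor $1+O_*(\sqrt\epsilon)$.

It follows that the normalized polynomials (7.1) have Gram matrix $I+O_*(\sqrt\epsilon)$ for the measure with masses $\langle u^i,y\rangle^2/\lambda_i$ at the points $\lambda_i$. The exact CG polynomial for $y$ is $R$ minus its projection, in this measure, on the span of the others. Hence $r$ and $R(A)y$ differ by a relative amount $O_*(\sqrt\epsilon)$ in the $A^{-1}$-norm.

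It remains to compare $R(A)y$ with $r^k$. Lemma 3 does this for the components with $m_i=0$. For the others, (5.1) gives

$$\langle u^i,R(A)y\rangle^2=(1+O_*(\sqrt\epsilon))\int P_k^2\,d\mu_i=(1+O_*(\sqrt\epsilon))\langle u^i,r^k\rangle^2+O_*(\epsilon)\|r^k\|^2.$$

The signs agree, so these components differ by $O_*(\sqrt\epsilon)\|r^k\|$. ■

## 8. PROOF THAT THE DELAY IS GOVERNED BY THE RANK WHEN THE REPEATED EIGENVALUES ARE LARGE

Given $\Lambda$, call an index $i$, and the atoms in $I_i$, *high* if $\lambda_i>\Lambda$ and *low* otherwise. Let $p$ be the number of high indices, and let $\Pi_{\rm hi}$ and $\Pi_{\rm lo}$ be the corresponding sums of the $\Pi_i$. Note that (4.2) implies $p\le\ell$.

LEMMA 4. *Let $\Lambda$ be a dividing point for $(k,\ell)$, with $\ell\le N$. Let $w$ be the probability that the random set of $\bar A^{-1/2}\mathcal K_{k+1}$ has at least $\ell+1-p$ low points. Then*

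$$(w-O_*(\tau))\,\|e^k\|_A^2\le(1+O_*(\tau))\,\|\hat e^\ell\|_A^2.$$

*Proof.* This random set $X$ has probabilities $\nu[X]/Z_{k+1}(\nu)$. Call $X$ *good* if it has at least $\ell+1-p$ low points, meets every high interval, and meets each low interval at most once. The operator $\bar A^{-1/2}$ and its inverse have norm $O_*(1)$, and they are scalar on each interval up to $O_*(\epsilon)$. So (4.1), (5.2), and (6.1) show that $X$ is good with probability at least $w-O_*(\tau)$.

Put $C_\Lambda=\prod_{i\text{ high}}(1-\lambda/\lambda_i)$ and $E^\Lambda=E_{\ell-p}(C_\Lambda^2\hat\nu)$. Fix the high part $Y$ of a good set, and let $j=k+1-|Y|$. Let $\rho_Y$ be the restriction of $\prod_{x\in Y}(1-\lambda/x)^2\,\hat\nu$ to the low eigenvalues, and let $b_Y=\nu[Y]\prod_{x\in Y}x^{2j}$. In the following sums, $X'$ runs over sets of low atoms in distinct intervals:

$$\sum_{|X'|=j}\nu[Y\cup X']=(1+O_*(\epsilon))\,b_Y\,Z_j(\rho_Y),$$

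$$\sum_{|X'|=j-1}(\lambda^2\nu)[Y\cup X']=(1+O_*(\epsilon))\,b_Y\,Z_{j-1}(\lambda^2\rho_Y).$$

The set $Y$ meets every high interval, and each further factor $1-\lambda/x$ lies in $(0,1)$ at the low eigenvalues. Since $j-1\ge\ell-p$, we have $E_{j-1}(\rho_Y)\le(1+O_*(\epsilon))E^\Lambda$. Using (2.4) and summing over $Y$,

$$\Pr(X\text{ good})\,Z_{k+1}(\nu)\le(1+O_*(\epsilon))\,E^\Lambda Z_k(\lambda^2\nu). \tag{8.1}$$

Now make the same computation for $\hat\nu$, taking $Y$ to be the set of high eigenvalues and $j=\ell+1-p$. There are no error factors, and we obtain

$$Z_{\ell+1}(\hat\nu)\ge E^\Lambda\sum_{X\supset Y,\ |X|=\ell}(\lambda^2\hat\nu)[X]\ge(1-O_*(\tau))\,E^\Lambda Z_\ell(\lambda^2\hat\nu). \tag{8.2}$$

The last step uses (4.2) and the first inequality of (6.1), applied to $A^{1/2}$ times the exact Krylov space. Combining (8.1) and (8.2) with (2.4) and (5.3) proves the lemma. ■

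*Proof of Theorem 3.* We have $\ell<N$, since $k+1-d_{k+1}=\|V_{k+1}\|_F^2\le N$. By Lemma 2, the mean number of low points under $\Pr_{k+1}$ is at least

$$k+1-p-d_{k+1}-O_*(\epsilon)\ge\ell+1-p.$$

Multiplication by $\bar A^{-1/2}$ does not decrease $\|\Pi_{\rm lo}x\|/\|x\|$. By the minimax principle, the mean for $\bar A^{-1/2}\mathcal K_{k+1}$ is at least as large.

A sum of independent zero–one variables whose mean is an integer has that integer as a median [7]. After reducing the means, if necessary, until they sum to $\ell+1-p$, we conclude that $w\ge1/2$. Lemma 4 gives the result. ■

The next lemma translates the rank condition to the enlarged problem.

LEMMA 5. *Let step $k$ be advancing, let $\ell=\ell_k$, and assume (4.1). For $j=k,k+1$, write $\mathcal K_j=\mathcal K_j'\oplus\mathcal K_j''$ orthogonally, where $\mathcal K_j'$ consists of the vectors orthogonal to all high $\bar u^i$. Then $\mathcal K_j''$ has an orthonormal basis within $O_*(\sqrt\tau)$ of the high $\bar u^i$. Moreover:*

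(a) *$\mathcal K_k'$ has a subspace $\mathcal N$ of dimension $k-\ell$ on which $\|\Pi_{\rm hi}x\|^2\ge0.9\|x\|^2$;*

(b) *$\mathcal K_{k+1}'$ has a subspace $\mathcal M$ of dimension $\ell+1-p$ on which $\|\Pi_{\rm lo}x\|\ge\|x\|/11$.*

*Proof.* The space $\mathcal K_j''$ is spanned by the projections of the high $\bar u^i$ on $\mathcal K_j$, so the first statement follows from (5.2).

There is a $(k-\ell)$-dimensional space on which $\|Q_ky\|\le\|y\|/10$. On its image under $I+S_k$ we have $\|V_ky\|\le\|y\|/5$. For a unit vector $y$ in this image, the vector $x=\sum y_j\bar q^j$ satisfies

$$\sum_i\langle\bar u^i,x\rangle^2\le\tfrac1{25}+O_*(\epsilon),\qquad\sum_{i\text{ low}}\|D_ix\|^2=O_*(\tau).$$

Hence $\sum_{i\text{ high}}\|D_ix\|^2\ge0.95$. Each $D_i$ is $O_*(\sqrt\tau)$ on $\mathcal K_k''$, so projecting these vectors on $\mathcal K_k'$ proves (a). In particular $p\le\ell$.

Write $Q_{k+1}$ in the basis $u^i$ and delete its $p$ high rows. Since $\sigma_{\ell+1}(Q_{k+1})>1/10$, the remaining matrix has at least $\ell+1-p$ singular values above $1/10$. By (5.4) it is within $O_*(\sqrt\tau)$ of the low rows of $V_{k+1}$, and hence of the matrix $(\langle\bar u^i,\bar q^j\rangle)_{i\text{ low}}$. Thus $\Pi_{\rm lo}$ has at least $\ell+1-p$ singular values above $1/10-O_*(\sqrt\tau)$ on $\mathcal K_{k+1}$. It is $O_*(\sqrt\tau)$ on $\mathcal K_{k+1}''$, and (b) follows. ■

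*Proof of Theorem 4.* By (5.2), $d_{k+1,i}\ge-O_*(\epsilon)$, so every term $O_*(\sqrt\tau)$ is $O(\eta)$. Also $p\le\ell<N$, so $\Lambda\ge\gamma$.

We first bound the error from above. Choose a basis $x^1,\dots,x^{\ell+1-p}$ of $\mathcal M$ for which the vectors $\bar A^{-1/2}x^j$ are orthonormal. By Lemma 5(b), $\|x\|^2\le122\Lambda\|\bar A^{-1/2}x\|^2$ on $\mathcal M$. For high $i$ we have $\Pi_i=D_i$ on $\mathcal M$. Therefore, by (5.2),

$$\sum_j\|\Pi_{\rm hi}\bar A^{-1/2}x^j\|^2\le122\Lambda\sum_{i\text{ high}}\frac{d_{k+1,i}+O_*(\epsilon)}{\lambda_i-\delta}=O(\eta).$$

Consider the zero–one variables that count low points in Lemma 4. Their $\ell+1-p$ largest means have sum at least $\ell+1-p-O(\eta)$. Hence $w\ge1-O(\eta)$, and

$$\|e^k\|_A^2\le(1+O(\eta))\|\hat e^\ell\|_A^2. \tag{8.3}$$

Next we locate the roots of $P_k$, which are the eigenvalues of the compression of $\bar A$ to $\mathcal K_k$. By Lemma 5, this compression is within $O_*(\sqrt\tau)$ of $\operatorname{diag}(\lambda_i:i\text{ high})\oplus T'$, where $T'$ is the compression to $\mathcal K_k'$.

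Let $B$ be $\Pi_{\rm hi}$ applied to an orthonormal basis of $\mathcal N$. By the minimax principle, the $k-\ell$ largest eigenvalues of $T'$ are at least the corresponding eigenvalues of $B^T\bar AB$. Also

$$(B^T\bar AB)^{-1}\le(B^TB)^{-1}B^T\bar A^{-1}B\,(B^TB)^{-1},\qquad B^TB\ge0.9I.$$

Using (5.2) as before, we obtain $\Lambda\operatorname{tr}(B^T\bar AB)^{-1}=O(\eta)$. Thus the roots of $P_k$, and likewise those of $P_k^\flat$, fall into three groups:

- $p$ roots, one within $O_*(\sqrt\tau)$ of each high eigenvalue;
- $k-\ell$ roots $\theta$ with $\sum\Lambda/\theta=O(\eta)$;
- $\ell-p$ other roots.

Form $\tilde P$ from $P_k^\flat$ by moving the first group onto the high eigenvalues and deleting the second. Then $\tilde P$ has degree $\ell$ and vanishes at the high eigenvalues. At the low ones, $P_k^\flat=(1+O(\eta))\tilde P$.

Let $\tilde e=\tilde P(A)e^0$, and let $e'$ be the part of $e^k$ along those $u^i$ for which $\tilde P(\lambda_i)\ne0$. These indices have $m_i=0$, so Lemma 3 gives $\|e'-\tilde e\|_A\le O(\eta)\|\tilde e\|_A$. With (8.3),

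$$\|\hat e^\ell\|_A^2\le\|\tilde e\|_A^2\le(1+O(\eta))\|e'\|_A^2\le(1+O(\eta))\|e^k\|_A^2\le(1+O(\eta))\|\hat e^\ell\|_A^2.$$

By the optimality of $\hat e^\ell$ and the orthogonality of the eigenvectors,

$$\|\tilde e-\hat e^\ell\|_A^2=\|\tilde e\|_A^2-\|\hat e^\ell\|_A^2,\qquad\|e^k-e'\|_A^2=\|e^k\|_A^2-\|e'\|_A^2.$$

Both quantities are $O(\eta)\|\hat e^\ell\|_A^2$, and the triangle inequality gives (4.3). ■

## 9. PROOF THAT A DIVIDING POINT EXISTS WHEN THE RELATIVE GAPS ARE LARGE

We now prove Theorem 4′. Put $\Gamma=\chi\epsilon^{-1/(8k)}$. The hypothesis gives $\Gamma\ge2$, and hence

$$(\chi/\Gamma)^k=\epsilon^{1/8},\qquad\chi^k\ge\epsilon^{1/8},\qquad2^{-k}\ge\epsilon^{1/8}.$$

If $d_{k+1,i}\le\sqrt\epsilon$ for all $i$, then $\Lambda=1$ is a dividing point and Theorem 4 applies. Otherwise, let $l$ be the least index with $d_{k+1,l}>\sqrt\epsilon$, and take $\Lambda=\lambda_l/\Gamma$. The quantity called $\eta$ in Theorem 4 is then at most

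$$\epsilon^{1/12}+N\sqrt\epsilon+(k+1)/\Gamma=O(k\epsilon^{1/(8k)}/\chi).$$

The second condition in (4.1) holds by construction. The following two lemmas verify the other conditions for a dividing point, and so complete the proof.

For a configuration $n$ with $W(n)>0$, put

$$\Phi_i=\prod_{b\ne i}|\lambda_i-\lambda_b|^{n_b},\qquad\phi_i^+=\kappa_{i,n_i}\Phi_i,\qquad\phi_i^-=\kappa_{i,n_i-1}\Phi_i,$$

the last being defined when $n_i\ge1$. Moving a point from interval $i$ to interval $j$ multiplies $W$ by

$$\big(\phi_j^+/\phi_i^-\big)^2/(\lambda_i-\lambda_j)^2. \tag{9.1}$$

Call $n$ *stable* if no such move multiplies $W$ by more than $\epsilon^{-2/3}$. Each move is an injective map on configurations. By Lemma 2, the unstable configurations therefore have total probability $O_*(\epsilon^{2/3})$. For a stable configuration,

$$\phi_j^+\le\epsilon^{-1/3}\phi_i^-\qquad(j\ne i,\ n_i\ge1). \tag{9.2}$$

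LEMMA 6. *For every high index $i$, $h_{ki}=O_*(\epsilon)$.*

*Proof.* By Lemma 2, $\Pr_{k+1}(n_l\ge2)\ge\sqrt\epsilon/(2k)$. Hence there is a stable configuration of $k+1$ points with $n_l\ge2$. We use it to construct an element of $\mathcal K_k$ close to $\bar u^i$.

If $n_i\ge2$, take $F=\prod_{b\ne i}\pi_{b,n_b}$, which has degree at most $k-1$. On $I_i$ it equals $\pm(1+O_*(\epsilon))\Phi_i$. By (9.2), its norm on any other interval $I_j$ is at most

$$2\gamma^{-n_i}\phi_j^+\le2\gamma^{-1}\epsilon^{-1/3}(\delta/\gamma)^{n_i-1}\Phi_i=O_*(\epsilon^{2/3})\Phi_i.$$

Suppose that $n_i\le1$. Since $\lambda_i>\lambda_l/\Gamma$, for $b\ne i,l$ we have

$$|\lambda_i-\lambda_b|\ge\chi\max(\lambda_i,\lambda_b)\ge(\chi/\Gamma)|\lambda_l-\lambda_b|.$$

Hence $\Phi_i\ge\gamma^{n_l}\epsilon^{1/8}\Phi_l$, and so $\phi_l^-\le\delta^{n_l-1}\Phi_l=O_*(\epsilon^{7/8})\Phi_i$. By (9.2), $\phi_j^+=O_*(\epsilon^{13/24})\Phi_i$ for all $j\ne l$. This excludes $n_i=0$, which would give $\phi_i^+\ge\gamma\Phi_i/2$.

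So $n_i=1$, and we take $F=\pi_{l,n_l-1}\prod_{b\ne i,l}\pi_{b,n_b}$, which has degree $k-1$. On $I_i$ it is constant up to a factor $1+O_*(\epsilon)$, with magnitude at least $\Phi_i/2$. Its norm is at most $2\phi_l^-/\gamma$ on $I_l$, and at most $2\phi_j^+/\gamma^2$ on each remaining $I_j$.

In both cases a multiple of $F$ is within $O_*(\epsilon^{13/24})$ of $\bar u^i$. Now use (5.2). ■

LEMMA 7. *Condition (4.2) holds.*

*Proof.* Condition (4.1) has been established, so Lemma 5 applies. The space $\mathcal N\oplus\mathcal K_k''$ has dimension $k-\ell+p$, and on it $\|\Pi_{\rm hi}x\|^2\ge\|x\|^2/2$. Under $\Pr_k$ there are therefore at least $k-\ell+p$ high points with probability at least $2^{-k}\ge\epsilon^{1/8}$. In that event at most $\ell$ intervals are occupied.

Let $g$ be the least high index. By Lemmas 2 and 6, each of the following fails with probability $O_*(\sqrt\epsilon)$:

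- every high interval is occupied;
- no low interval contains two points;
- the configuration is stable;
- if $n_g=1$, every move out of interval $g$ multiplies $W$ by at most $\sqrt\epsilon$.

For the last statement, note that such a move produces a configuration with $n_g=0$, and these have total probability $O_*(\epsilon)$. We can thus fix a configuration with all four properties whose set $X$ of occupied indices has $|X|\le\ell$.

Let $j\notin X$, so that $j<g$. If $n_g=1$, then (9.1) gives $\phi_j^+\le\epsilon^{1/4}\Phi_g$. If $n_g\ge2$, then (9.2) gives $\phi_j^+\le\epsilon^{-1/3}\delta^{n_g-1}\Phi_g$. In both cases,

$$\prod_{b\in X,\ b\ne g}\left|\frac{\lambda_j-\lambda_b}{\lambda_g-\lambda_b}\right|^{n_b}=O_*(\epsilon^{1/4}).$$

A factor with $n_b\ge2$ has $b>g>j$ and so exceeds one. The estimate therefore remains true when all exponents are replaced by one.

For high $i$, put $F_i=\prod_{b\in X,\,b\ne i}(\lambda-\lambda_b)$. This polynomial has degree less than $\ell$ and vanishes at the other occupied eigenvalues. We have just shown that $|F_g(\lambda_j)|=O_*(\epsilon^{1/4})|F_g(\lambda_g)|$ for $j\notin X$. Since $i\ge g>j$,

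$$|F_i(\lambda_j)|\le|F_g(\lambda_j)|,\qquad|F_i(\lambda_i)|\ge\chi^k|F_g(\lambda_g)|\ge\epsilon^{1/8}|F_g(\lambda_g)|.$$

A multiple of $F_i(A)r^0$ is therefore within $O_*(\epsilon^{1/8})$ of $u^i$. The squared distance is $O_*(\epsilon^{1/4})\le\tau$. ■

## 10. CONCLUSIONS AND FURTHER REMARKS

Under assumption (2.3), a perturbed CG residual can be described without enlarging the matrix, and the perturbations cannot appreciably accelerate convergence. How much they delay it depends on where the repeated eigenvalues lie. A copy far above the unresolved part of the spectrum costs one step, as the rank rule predicts. A copy below an unresolved tight cluster can cost many steps, because it forces the iteration to explore directions that the exact algorithm does not need. The rank deficiency can then greatly underestimate the benefit of reorthogonalization.

Several limitations remain. The constant $c_0$ has not been computed, and the exponents are too weak to give useful numbers in double precision. Theorem 4′ applies only when $k$ is small compared with $\log(1/\epsilon)$. For longer runs, the dividing point required by Theorems 3 and 4 must be verified separately. The example of Section 3 uses chosen perturbations of the permitted size, and it has not been shown that a particular floating-point implementation produces them. Finally, the results concern recursively updated residuals and say nothing about the attainable accuracy.
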